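# A Short Proof of the Minimization Theorems of Costa and Gonçalves for Nondifferentiable Functionals

Claude

*Autonomous unpublished manuscript*

Costa and Gonçalves proved that a locally Lipschitz functional on a reflexive Banach space attains its infimum if it is bounded below and satisfies, at that level, either of two conditions of Palais–Smale type. We give a short, self-contained proof, valid in any Banach space. It rests on one inequality, which defines an inexact proximal iteration with a bounded cost.

## 1. INTRODUCTION

This note concerns the existence of minimizers for a functional $\Phi$ that is bounded below but need not be differentiable, convex, or weakly lower semicontinuous. A compactness condition at the level $c=\inf\Phi$ takes the place of these properties.

For locally Lipschitz functionals, Chang [4] obtained such a result from a deformation lemma built on Clarke's generalized gradient [5]. Costa and Gonçalves [6] formulated compactness conditions in terms of the values of $\Phi$. They deduced their minimization theorems from the strong form of Ekeland's Variational Principle [9], which carries nearly all the weight of their argument.

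The usual proof of that principle [3, 10] orders the space by
$$y\preceq x\iff \Phi(y)+\varepsilon d(x,y)\le\Phi(x).$$
One checks that the relation is transitive and that the sets $S(x)=\{y:y\preceq x\}$ are closed, and then nearly minimizes $\Phi$ over each set $S(x_k)$ in turn. It remains to show that the points $x_k$ converge, that their limit lies in every $S(x_k)$, and that it is minimal. A concise recent account is in [11, Section 3.2].

Here we neither quote the principle nor use the order. We put $\rho=\varepsilon\min\{d,1\}$, start anywhere, and choose $x_{k+1}$ so that
$$\Phi(x_{k+1})+\rho(x_{k+1},x_k)\le\Phi(v)+\rho(v,x_k)+2^{-k}\qquad\text{for all }v. \tag{1}$$
Taking $v=x_k$ shows that the sequence converges, say to $u$. Letting $k\to\infty$ gives $\Phi(u)\le\Phi(v)+\rho(v,u)$. Since both $\rho\le\varepsilon$ and $\rho\le\varepsilon d$, the point $u$ is at once almost minimal and almost stationary. This is all that the compactness conditions require.

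Section 2 contains the definitions and statements. Section 3 illustrates them on a Neumann problem with a discontinuous nonlinearity. The complete proofs of the minimization theorems are in Section 4, which is independent of Section 3.

Several ingredients are borrowed. Proximal iterations with summable errors are classical [13]. The closest earlier work is that of Attouch and Soubeyran [1, 2], whose local search proximal algorithms approximately optimize a function, penalized by a cost of moving, over a region around the current point. For costs that dominate the distance, they obtain convergence by summing the steps and arrive at Ekeland's principle. We claim no priority for that mechanism. Perturbations that are small both uniformly and in slope appear in the variational principle of Deville, Godefroy, and Zizler [7]. Our contribution is to combine the two devices, so that no search region, special starting point, or separate estimate of the level is needed. The saving over the proximal scheme of [1, 2] is naturally smaller than the saving over the order-theoretic proof.

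Other recent approaches use more machinery. Ivanov, Kamburova, and Zlateva [12] dispense with transitivity, but keep the sets of admissible moves and argue through an alternative between long orbits and empty values. Gigli [11] gives a proof by transfinite recursion. Domínguez Corella [8] works along gradient flows, whose existence is assumed.

## 2. ABSTRACT FRAMEWORK: MAIN RESULTS

Let $(M,d)$ be a nonempty complete metric space and let $\Phi:M\to\mathbb R$. Call a sequence $(u_n)\subset M$ *almost stationary at the level $c$* if $\Phi(u_n)\to c$ and there are positive numbers $\varepsilon_n\to0$ and $\delta_n\to0$ such that
$$\Phi(u_n)\le\Phi(v)+\varepsilon_n d(u_n,v)\qquad\text{whenever } d(u_n,v)\le\delta_n. \tag{2}$$
In this language, the first condition of [6] reads:

> $(\mathrm{PS})^*_{c,+}$: Every sequence that is almost stationary at the level $c$ has a convergent subsequence.

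Exchanging $u_n$ and $v$ in (2) gives the condition $(\mathrm{PS})^*_{c,-}$, and $(\mathrm{PS})^*_c$ means that both hold. All three results of [6] stated below will follow from the next lemma.

**BASIC LEMMA.** *Let $\Phi:M\to\mathbb R$ be lower semicontinuous, with $c=\inf_M\Phi>-\infty$. For each $\varepsilon>0$ there is $u\in M$ such that*
$$\Phi(u)\le\Phi(v)+\varepsilon\min\{d(u,v),1\}\qquad\text{for all }v\in M. \tag{3}$$
*Consequently, there is a sequence that is almost stationary at the level $c$.*

**MINIMIZATION LEMMA** [6]. *If $\Phi:M\to\mathbb R$ is lower semicontinuous, $c=\inf_M\Phi>-\infty$, and $(\mathrm{PS})^*_{c,+}$ holds, then $c$ is attained.*

Now let $X$ be a real Banach space with the distance given by its norm, and let $\Phi:X\to\mathbb R$ be locally Lipschitz. Clarke's directional derivative and generalized gradient are
$$\Phi^0(u;v)=\limsup_{w\to u,\ t\downarrow0}\frac{\Phi(w+tv)-\Phi(w)}{t},$$
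$$\partial\Phi(u)=\{\mu\in X^*:\langle\mu,v\rangle\le\Phi^0(u;v)\ \text{for all }v\in X\}.$$
A point $u$ is *critical* if $0\in\partial\Phi(u)$, and $\Phi(u)$ is then a *critical value*.

**THEOREM 1** [6]. *Let $X$ be a real Banach space and let $\Phi:X\to\mathbb R$ be locally Lipschitz, with $c=\inf_X\Phi>-\infty$. If $\Phi$ satisfies $(\mathrm{PS})^*_{c,+}$, in particular if it satisfies $(\mathrm{PS})^*_c$, then $\Phi(u_0)=c$ for some $u_0\in X$, and $u_0$ is a critical point.*

The second condition of [6] does not ask for a convergent subsequence:

> $[\mathrm{PS}]^*_c$: If some sequence is almost stationary at the level $c$, then $c$ is a critical value.

**THEOREM 2** [6]. *Let $X$ be a real Banach space and let $\Phi:X\to\mathbb R$ be locally Lipschitz, with $c=\inf_X\Phi>-\infty$. If $\Phi$ satisfies $[\mathrm{PS}]^*_c$, then $c$ is attained.*

*Remarks.* (1) Both theorems are stated in [6] for reflexive $X$. Reflexivity plays no part in their proofs, there or here.

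(2) Inequality (3) is the weak, nonstrict form of Ekeland's principle for the metric $\min\{d,1\}$, and we prove it in full. Some statement of this kind is unavoidable, because Theorem 2 itself implies that an almost stationary sequence exists at the level $c$. Indeed, if there were none, $[\mathrm{PS}]^*_c$ would hold vacuously and there would be a minimizer, and the constant sequence at a minimizer is almost stationary.

(3) It is the bound on the cost that controls the level. For $\Phi(s)=\sin(\varepsilon s)$ on $\mathbb R$, every point $u$, even a maximum point, satisfies $\Phi(u)\le\Phi(v)+\varepsilon|u-v|$ for all $v$. By contrast, (3) forces $\Phi(u)\le c+\varepsilon$.

(4) Chang's condition $(\mathrm{PS})_c$ asks for a convergent subsequence whenever $\Phi(u_n)\to c$ and $\operatorname{dist}(0,\partial\Phi(u_n))\to0$. Proposition 3 of [6] asserts that it is equivalent to $(\mathrm{PS})^*_c$, and Xu [14] pointed out a gap in the proof. We do not use that proposition, which in fact fails at general levels. On $\mathbb R^2$, take
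$$\Phi(s,t)=\operatorname{dist}(s,\mathbb Z)-\operatorname{dist}(t,\mathbb Z).$$
From any point with $|\Phi|<\frac12$, the function decreases at unit rate in some coordinate direction and increases at unit rate in another. Thus $(\mathrm{PS})^*_0$ holds vacuously. However, $\Phi(n,0)=0$ and $\Phi^0((n,0);(a,b))=|a|+|b|$ for every integer $n$. The points $(n,0)$ are therefore critical, and $(\mathrm{PS})_0$ fails.

## 3. APPLICATIONS

We recover the existence theorem of [6] for a Neumann problem. The compactness needed is a variant of [6, Proposition 4], and it can be read directly from (2).

**PROPOSITION 3.** *Let $X$ be a real Hilbert space compactly embedded in a Banach space $Y$. Let $\Psi:Y\to\mathbb R$ be locally Lipschitz, and put $\Phi(u)=\frac12\|u\|^2-\Psi(u)$ for $u\in X$. Then every bounded almost stationary sequence has a convergent subsequence.*

*Proof.* Pass to a subsequence such that $u_n\to\hat u$ weakly in $X$ and strongly in $Y$, and put $z_n=\hat u-u_n$. Let $K$ be a Lipschitz constant for $\Psi$ on a ball of $Y$ centered at $\hat u$. For large $n$, insert $v=u_n+tz_n$ in (2), divide by $t$, and let $t\downarrow0$. This gives
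$$-(u_n,z_n)\le K\|z_n\|_Y+\varepsilon_n\|z_n\|.$$
Hence $\|z_n\|^2\le(\hat u,z_n)+K\|z_n\|_Y+\varepsilon_n\|z_n\|\to0$. ∎

**APPLICATION.** Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain, and consider
$$-\Delta u=g(u)+h(x)\ \text{ in }\Omega,\qquad \partial u/\partial n=0\ \text{ on }\partial\Omega. \tag{N}$$
Let $\underline g(s)$ and $\overline g(s)$ be the limits, as $r\downarrow0$, of the essential infimum and essential supremum of $g$ on $(s-r,s+r)$.

**THEOREM 4** [6, Theorem 8]. *Let $g:\mathbb R\to\mathbb R$ be bounded, measurable, and $T$-periodic, with $\int_0^Tg=0$. Let $h\in L^2(\Omega)$ satisfy $\int_\Omega h=0$. Then* (N) *is solvable in the following sense: there are $u\in H^1(\Omega)$ and $w\in L^\infty(\Omega)$ such that $\underline g(u)\le w\le\overline g(u)$ a.e. and*
$$\int_\Omega\nabla u\cdot\nabla v=\int_\Omega(w+h)v\qquad\text{for all }v\in H^1(\Omega).$$

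*Proof.* The primitive $G(s)=\int_0^sg$ is Lipschitz and $T$-periodic. The functional
$$\Phi(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-G(u)-hu\Big)$$
has the form in Proposition 3, with $X=H^1(\Omega)$, $Y=L^2(\Omega)$, and $\Psi(u)=\int_\Omega(\frac12u^2+G(u)+hu)$. The Poincaré–Wirtinger inequality gives
$$\Phi(u)\ge\tfrac12\|\nabla u\|_2^2-C\|\nabla u\|_2-C,$$
so $c=\inf\Phi$ is finite.

Let $(u_n)$ be almost stationary at the level $c$. Since $\Phi(u+T)=\Phi(u)$, we may add multiples of $T$ and assume that the mean of each $u_n$ lies in $[0,T)$. The sequence is then bounded. By Proposition 3, a subsequence converges to a minimizer, which is a critical point. Thus $[\mathrm{PS}]^*_c$ holds, and Theorem 2 provides a minimizer $u$.

For $v\in H^1(\Omega)$, divide $\Phi(u+tv)-\Phi(u)\ge0$ by $t$ and let $t\downarrow0$. Fatou's lemma yields
$$L(v):=\int_\Omega(\nabla u\cdot\nabla v-hv)\ \ge\ \int_\Omega\big(\underline g(u)v^+-\overline g(u)v^-\big). \tag{4}$$
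Applied to $\pm v$, this gives $|L(v)|\le\|g\|_\infty\|v\|_1$. Hence $L(v)=\int_\Omega wv$ for some $w\in L^\infty(\Omega)$. By density, $\int_\Omega wv$ dominates the right side of (4) for every $v\in L^1(\Omega)$. Taking $v=\pm\mathbf 1_E$ for measurable $E\subset\Omega$ gives the bounds on $w$. ∎

By elliptic regularity, $u\in W^{2,2}(\Omega)$, so $u$ is also a solution in the sense of [6].

## 4. PROOFS OF MAIN ABSTRACT RESULTS

*Proof of the Basic Lemma.* Put $\rho(x,y)=\varepsilon\min\{d(x,y),1\}$ and take any $x_0\in M$. Given $x_k$, the function $\Phi+\rho(\cdot,x_k)$ is bounded below, so there is $x_{k+1}$ with
$$\Phi(x_{k+1})+\rho(x_{k+1},x_k)\le\Phi(v)+\rho(v,x_k)+2^{-k}\qquad\text{for all }v\in M. \tag{1}$$
Take $v=x_k$ and sum over $k$. The values of $\Phi$ telescope, leaving
$$\sum_{k\ge0}\rho(x_{k+1},x_k)\le\Phi(x_0)-c+2.$$
All but finitely many terms of this series are less than $\varepsilon$, and so equal $\varepsilon d(x_{k+1},x_k)$. Hence $(x_k)$ is a Cauchy sequence and has a limit $u$. Now fix $v$ and let $k\to\infty$ in (1). Since $\rho\ge0$ and $\Phi$ is lower semicontinuous,
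$$\Phi(u)\le\liminf_{k\to\infty}\Phi(x_{k+1})\le\Phi(v)+\rho(v,u),$$
which is (3).

Let $u_n$ satisfy (3) with $\varepsilon=1/n$. Bounding the minimum in (3) by $1$ gives $c\le\Phi(u_n)\le c+1/n$. Bounding it by $d(u_n,v)$ gives (2) with $\varepsilon_n=\delta_n=1/n$. ∎

*Proof of the Minimization Lemma.* By $(\mathrm{PS})^*_{c,+}$, the sequence just constructed has a subsequence converging to some $u_0$. Lower semicontinuity gives $\Phi(u_0)\le c$, so $\Phi(u_0)=c$. ∎

*Proof of Theorem 1.* The Minimization Lemma with $M=X$ provides a minimizer $u_0$. For every $v\in X$,
$$\Phi^0(u_0;v)\ge\limsup_{t\downarrow0}\frac{\Phi(u_0+tv)-\Phi(u_0)}{t}\ge0,$$
so $0\in\partial\Phi(u_0)$. ∎

*Proof of Theorem 2.* The Basic Lemma provides an almost stationary sequence at the level $c$. By $[\mathrm{PS}]^*_c$, the number $c$ is a critical value, and in particular a value of $\Phi$. ∎
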